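# A short proof of the facet theorem for capacity demand cut inequalities in multilayer survivable network design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the node-arc formulation of the Multilayer Capacitated Survivable IP Network Design problem with multiple links. Borne, Gourdin, Klopfenstein and Mahjoub showed that, for a feasible instance, a capacity demand cut inequality defines a facet under four conditions. Both sides of the cut stay connected under every failure, the chosen failure is maximal on the cut, and the demand across the cut, measured in small facilities, is fractional and rounds up to at least four. We give a short, self-contained proof of this theorem. One routing rule supplies the feasible solutions, and one node potential accounts for the flow coefficients of each commodity and failure. Under the same conditions, the argument also applies to the two-facility cutset inequalities.

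**Keywords:** IP-over-optical network, survivability, cut inequality, facet, node potential.

## 1 Introduction

In an IP-over-optical network, several IP links may share an optical fibre, so one fibre failure can remove many links at once. The capacities of the IP layer must allow all the traffic to be routed after any such failure. Borne et al. [4] model this as a mixed integer program and solve it with cutting planes. Their main polyhedral result [4, Theorem 4.9] gives sufficient conditions for a cut inequality to define a facet. A later version of that work is [5]. Our theorem numbers and comparisons refer to [4] only.

Cut inequalities have been studied extensively for networks without failures. Magnanti et al. [6] treat the two-facility network loading problem, and the proof in [4] adapts their ideas. Bienstock and Günlük [3] study a related model with bidirected capacities. Raack et al. [9] show that facets of a cutset polyhedron give facets of the whole design polyhedron when both sides of the cut are (strongly) connected. Another approach is to project out the flows. Altın et al. [2] do this for robust network loading, and Mattia [7] for survivable two-layer networks.

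Most of the proof in [4] is spent showing that the flow coefficients of an equation satisfied by the face sum to zero on every cycle. The coefficients are first shown to be antisymmetric. Cycles are then classified by the number of times they cross the cut. Those crossing twice require three cases, and the number of crossings of a general cycle is reduced by repeated shortcuts. Several solutions are constructed along the way, and a further rerouting is used to compare the edges of the cut.

In this paper we replace these steps by two observations. First, splitting the traffic in proportion to the capacities on the cut leaves spare capacity on every equipped edge. From then on, we only have to choose capacities. Second, to recognise the flow coefficients as differences of a node potential, it is enough to test one arc at a time against a fixed connected subgraph. No classification of cycles is needed, and neither is the dimension of the polyhedron.

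The underlying tools are classical. We use the indirect method for proving facets [8]. Perturbing flows along cycles and exchanging four small facilities for a large one are taken from [4], which follows [6]. Node potentials are standard in network flows [1]. Their use here is equivalent to the familiar normalisation of flow coefficients on a spanning tree (compare [3, 9]). Our contribution is the shorter argument obtained by combining these tools with proportional routing.

Section 2 describes the model, Section 3 contains the proofs, and Section 4 concludes.

## 2 The problem

### 2.1 Definitions and notation

Let $G=(V,E)$ be a simple graph, and let $A$ contain the two arcs $(u,v)$ and $(v,u)$ for each edge $uv$. The failures are given by a family $\mathcal F=\{F_1,\dots,F_t\}$ of subsets of $E$. We write $G_j=G\setminus F_j$ for the graph that survives failure $j$, and $A_j$ for its set of arcs.

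For $W\subseteq V$, let $\overline W=V\setminus W$, let $G(W)$ be the subgraph induced by $W$, and let $\delta_G(W)$ be the set of edges between $W$ and $\overline W$. A subgraph $H$ is *$\mathcal F$-connected* if $H\setminus F_j$ is connected for every $j$. For $z\in\mathbb R^E$ and $S\subseteq E$, we put $z(S)=\sum_{e\in S}z_e$.

Each commodity $k\in K$ has an origin $o_k$, a destination $d_k$ and an amount $\omega_k\ge0$. We set $b_k^v=-\omega_k$ if $v=o_k$, $b_k^v=\omega_k$ if $v=d_k$, and $b_k^v=0$ otherwise.

The facilities in [4] have capacities 2.5 and 10 Gbit/s. We measure demands and flows in units of 2.5 Gbit/s, so that a *small* facility has capacity 1 and a *large* one has capacity 4. This change of scale preserves facets.

### 2.2 Node-arc formulation

Let $x^1_e$ and $x^2_e$ be the numbers of small and large facilities on edge $e$. We abbreviate the capacity of $e$ by
$$y_e=x^1_e+4x^2_e .$$
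Let $f^{k,j}_{uv}$ be the flow of commodity $k$ on the arc $(u,v)\in A$ under failure $j$. A *solution* is a pair $(x,f)\ge0$, with $x$ integer, such that
$$\sum_{u:(u,v)\in A_j}f^{k,j}_{uv}-\sum_{u:(v,u)\in A_j}f^{k,j}_{vu}=b^v_k\qquad\text{for all } v\in V,\ k\in K,\ j=1,\dots,t,\tag{1}$$
$$\sum_{k\in K}f^{k,j}_{uv}\le y_{uv}\qquad\text{for all }(u,v)\in A,\ j=1,\dots,t.\tag{2}$$
An edge has *spare capacity* in a solution if (2) is strict for both of its arcs and all $j$.

Let $P$ be the convex hull of the solutions. This is the polyhedron $\mathrm{MCSIPND}^{na}_m(G,\mathcal F,K)$ of [4]. We assume throughout that $P\neq\emptyset$, as is implicit there.

## 3 Valid inequalities and facets

### 3.1 Cut inequalities

Fix a failure $i$ and a node set $W$ with $\emptyset\ne W\ne V$. Let $\Omega_W$ be the larger of the total demand from $W$ to $\overline W$ and the total demand from $\overline W$ to $W$. Put
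$$C=\delta_{G_i}(W),\qquad D_W=\lceil\Omega_W\rceil .$$
Under failure $i$, all traffic between the two sides passes through $C$. Every solution therefore has $y(C)\ge\Omega_W$. Since $y(C)$ is an integer, the *capacity demand cut inequality*
$$x^1(C)+4x^2(C)\ge D_W\tag{3}$$
is valid for $P$. This is inequality (33) of [4].

The hypotheses of [4, Theorem 4.9] are the following.

1. $G(W)$ and $G(\overline W)$ are $\mathcal F$-connected.
2. No $j$ satisfies $F_i\cap\delta_G(W)\subsetneq F_j\cap\delta_G(W)$.
3. $D_W>\Omega_W$.
4. $D_W\ge4$.

The statement in [4] also asks that $G_i(W)$ and $G_i(\overline W)$ be connected, which is part of Condition 1. Condition 2 says that no $\delta_{G_j}(W)$ is a proper subset of $C$. In other words,
$$\text{for every } j,\ \ \delta_{G_j}(W)\text{ either contains an edge outside } C\text{ or equals } C.\tag{4}$$

Call a nonnegative integer vector $x$ *admissible* if $y(C)\ge D_W$ and $y_e>\sum_{k\in K}\omega_k$ for all $e\in E\setminus C$.

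**Lemma 3.1** *Under Conditions 1–3, every admissible $x$ extends to a solution $(x,f)$ in which each edge $e$ with $y_e>0$ has spare capacity.*

**Proof.** Fix a failure $j$. Both sides of the cut are connected in $G_j$. So a commodity with both ends on one side can be routed along a path within that side. Any other commodity has a path that crosses the cut exactly once, at any prescribed edge of $\delta_{G_j}(W)$.

If $\delta_{G_j}(W)$ has an edge outside $C$, send all crossing commodities through that edge. Otherwise $\delta_{G_j}(W)=C$ by (4), and we send the fraction $y_e/y(C)$ of every crossing commodity through each $e\in C$.

In each direction, an edge $e\notin C$ carries at most $\sum_k\omega_k<y_e$, and an edge $e\in C$ carries at most $y_e\,\Omega_W/y(C)$. As $\Omega_W<D_W\le y(C)$, the lemma follows. □

**Theorem 3.2** (Borne et al. [4, Theorem 4.9]) *If $P\ne\emptyset$ and Conditions 1–4 hold, then inequality (3) defines a facet of $P$.*

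**Proof.** Let $Q$ be the face of $P$ defined by (3), and let $X$ be the set of admissible vectors that satisfy (3) with equality. Since $P\neq\emptyset$ and $D_W>0$, the cut $C$ contains an edge $e_0$. Hence $X\neq\emptyset$, and $Q\ne\emptyset$ by Lemma 3.1. Adding a facility on $e_0$ to any solution shows that $Q\ne P$.

Suppose that the equation
$$\alpha x+\lambda f=\beta$$
holds on $Q$. It suffices to show that $\alpha x+\lambda f-\beta$ coincides on $P$ with a multiple of $y(C)-D_W$, since then $\dim Q=\dim P-1$.

*Step 1: $\lambda f$ is constant on $P$.* Fix $k$ and $j$, and regard $\lambda^{k,j}_{uv}$ as the length of the arc $(u,v)$. By Condition 1 and (4), the graph
$$H=G_j\setminus(C\setminus\{e_0\})$$
is connected. Choose a root and, for each node $v$, a path $R_v$ in $H$ directed from the root to $v$. Let $\pi(v)$ be its length and $R_v^{-1}$ the reverse path.

Consider an arc $(u,v)\in A$. There is an $x\in X$ with positive capacity on both $e_0$ and $uv$: within $C$, put $D_W$ small facilities on $e_0$, and move one of them to $uv$ if $uv\in C$. Lemma 3.1 then gives a solution in $Q$ with spare capacity on $uv$ and on every edge of $H$.

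If $uv\in F_j$, the variable $f^{k,j}_{uv}$ does not occur in (1). It can be increased slightly without leaving $Q$, so $\lambda^{k,j}_{uv}=0$. If $uv\notin F_j$, we stay in $Q$ when we add to $f^{k,j}$ a small flow around either of the closed walks
$$R_u,\ (u,v),\ R_v^{-1}\qquad\text{and}\qquad R_v,\ R_v^{-1}.$$
Both walks therefore have length zero, and subtracting gives $\lambda^{k,j}_{uv}=\pi(v)-\pi(u)$. By (1), every point of $P$ satisfies
$$\sum_{(u,v)\in A}\lambda^{k,j}_{uv}f^{k,j}_{uv}=\sum_{(u,v)\in A_j}\bigl(\pi(v)-\pi(u)\bigr)f^{k,j}_{uv}=\sum_{v\in V}\pi(v)\,b^v_k .$$
Summing over $k$ and $j$ shows that $\lambda f$ takes a constant value $c$ on $P$.

*Step 2: the capacity coefficients.* By Step 1 and Lemma 3.1, $\alpha x=\beta-c$ for all $x\in X$. The set $X$ is closed under adding a facility on an edge $e\notin C$, so $\alpha^1_e=\alpha^2_e=0$ for these edges.

Now let $e\in C$. We may place the whole capacity of $C$ on $e$, with $(x^1_e,x^2_e)=(D_W,0)$ or, by Condition 4, with $(x^1_e,x^2_e)=(D_W-4,1)$. Thus
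$$D_W\,\alpha^1_e=\beta-c=(D_W-4)\,\alpha^1_e+\alpha^2_e .$$
Setting $\rho=(\beta-c)/D_W$, we get $\alpha^1_e=\rho$ and $\alpha^2_e=4\rho$ for all $e\in C$. Hence $\alpha x+\lambda f-\beta=\rho\,(y(C)-D_W)$ on $P$. □

### 3.2 Two-facility cutset inequalities

The cutset inequalities of Magnanti et al. [6] are shown to be valid for $P$ in [4, Corollary 4.10]. They coincide with (3) when 4 divides $D_W$. The proof above also covers the other residues.

**Corollary 3.3** *Suppose that $P\neq\emptyset$, that Conditions 1–4 hold, and that $D_W=4q+r$ with $q$ an integer and $r\in\{1,2,3\}$. Then*
$$x^1(C)+r\,x^2(C)\ge r(q+1)\tag{5}$$
*defines a facet of $P$.*

**Proof.** Given a solution, let $s=q+1-x^2(C)$, so that (5) reads $x^1(C)\ge rs$. This is clear if $s\le0$. If $s\ge1$, then (3) gives $x^1(C)\ge r+4(s-1)\ge rs$. So (5) is valid.

Repeat the proof of Theorem 3.2, with $Q$ and $X$ defined by equality in (5). Only the choices of facilities on $C$ change. In Step 1, put $q+1\ge2$ large facilities on $e_0$, and move one of them to $uv$ if $uv\in C$. In Step 2, use $(x^1_e,x^2_e)=(0,q+1)$ and $(r,q)$. All these choices have $y(C)\ge D_W$ and satisfy (5) with equality. We obtain
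$$(q+1)\,\alpha^2_e=\beta-c=r\,\alpha^1_e+q\,\alpha^2_e\qquad\text{for all }e\in C .$$
Thus $\alpha^1_e=\rho$ and $\alpha^2_e=r\rho$, where $\rho=(\beta-c)/(r(q+1))$. On $P$, the function $\alpha x+\lambda f-\beta$ is therefore $\rho$ times the slack of (5). □

## 4 Concluding remarks

We have proved the facet theorem of Borne et al. under its original hypotheses, and the proof shows what each of them is for. Conditions 1 and 2 provide the paths, Condition 3 provides the spare capacity, and Condition 4 allows facilities to be moved and exchanged on the cut.

As in [4], we kept flow variables on failed arcs. If these are deleted or fixed at zero, the proof remains valid with the case $uv\in F_j$ of Step 1 omitted. Like the original theorem, our results concern the variant with multiple links. The argument needs large capacities outside $C$, so it does not apply when each edge may receive only one facility.
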